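# A KERNEL-BASED INTERIOR POINT ALGORITHM FOR $P_*(\kappa)$ LCP AND ITS PIVOTING LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point algorithm of Cho and Cho for strictly feasible $P_*(\kappa)$ linear complementarity problems uses a kernel function that grows like $t^{1+p}$. We determine its behavior as the barrier update parameter $\theta$ tends to 1. For $p<1$ and the standard damped steps, the products $x_is_i$ vanish in the order of their initial values. If the matrix is a $P$-matrix and the largest initial product is unique, the iterates end by tracing a complementary pivoting path. For $p<1$ we also give a monotone problem of dimension $n$ on which one update with $1-\theta=\Theta(4^{-n})$ costs at least $2^{n-3}$ inner iterations. This bound holds for all step sizes that obey a safeguard. For $0<p<1$ the safeguard admits steps of any length from points with $xs\ge\gamma^2\mu e$, where $\gamma>0$ is fixed. For $p=1$ and threshold $\tau=n$, a safeguarded constant step performs the same update in $\mathcal O(n^3)$ iterations.

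## 1. Introduction

We consider the linear complementarity problem (LCP)

$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0, \tag{1}$$

where $M\in\mathbf R^{n\times n}$ is a $P_*(\kappa)$ matrix and a strictly feasible point exists. Extending the work of Bai, El Ghami and Roos ([2]), Cho and Cho ([3]) solve (1) by a large-update interior point method (IPM) with the kernel function

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+r\big(\exp(t^{-1/r}-1)-1\big),\qquad 0\le p\le1,\quad 0<r\le1. \tag{2}$$

Their bound on the cost of the update $\mu:=(1-\theta)\mu$ contains the factor $(1-\theta)^{-1/2}$ for every $p$. This factor is hidden when $\theta$ is treated as a constant. We ask what the algorithm does when the update is very large, and whether the factor is necessary.

Far from the $\mu$-center, the scaled search direction is governed by the growth term and satisfies $d_x+d_s\approx-v^p$. The exponent 1 gives the primal-dual affine scaling direction of Monteiro, Adler and Resende ([15]). Exponents above 1 give the family of Jansen, Roos and Terlaky ([9]). Both lead to polynomial algorithms. The kernel (2) brings in the exponents below 1.

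The closest earlier result is due to Megiddo and Shub ([13]), who showed that affine scaling trajectories started near the boundary can visit all vertices of a Klee–Minty cube. Lower bounds for IPMs were obtained by Todd and Ye ([17]), by Deza et al. ([6]) using exponentially many redundant constraints, and by Allamigeon et al. ([1]) using data of exponential bit length. Recent progress on IPMs for LCP ([7], [11]) concerns the dependence on the matrix rather than on the update.

We show that for $p<1$ the algorithm itself drives the iterates to the boundary, even from a fixed, nearly central starting point. Our results are the following.

* Let $p<1$ and use the damped steps of [3]. As $\theta\to1$, the products $x_is_i$ follow an explicit curve. If the largest initial product is unique, the last part of the path is almost complementary, and for a $P$-matrix it is a complementary pivoting path. With a suitable start and a stopping test on the duality gap, the output approaches the vertices of the solution set. By contrast, IPMs in the usual neighborhoods approach its relative interior ([8]).
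* Let $p<1$ and allow all *guarded* steps (Definition 2), which may be much longer than those of [3]. An update with $1-\theta=\Theta(4^{-n})$ can cost $2^{n-3}$ iterations on a monotone LCP with $\mathcal O(n)$-bit integer entries. For such steps the exponent in $(1-\theta)^{-1/2}$ cannot be lowered in any bound that is polynomial in $n$ and the threshold $\tau$.
* Let $p=1$, $\tau\ge n$, $\theta\ge3/4$ and $x^0s^0\ge\mu^0e/4$. Then a guarded constant step needs only $\mathcal O\big(\frac{1+2\kappa}{r}\,\tau\log^2\frac1{1-\theta}\big)$ iterations per update.

We know of no earlier pivoting limit, or separation of this kind, for kernel-based IPMs. Our example is built from Murty's ([16]). We count line segments in a thin tube as in [1] and [6], and we choose the constant step as in [15].

Section 2 describes the algorithm. Section 3 finds the limit path, and Section 4 proves the iteration bounds.

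Products and powers of vectors are componentwise, $e$ is the vector of ones, and $v_{\min}$ is the smallest component of $v$. The norm is Euclidean, $[t]_+=\max\{t,0\}$, and $z$ stands for the pair $(x,s)$.

## 2. Preliminaries

**Definition 1.** ([10]) Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$ matrix if, for every $\xi\in\mathbf R^n$, the componentwise product $c=\xi\,(M\xi)$ satisfies

$$(1+4\kappa)\sum_{c_i>0}c_i+\sum_{c_i<0}c_i\ge0. \tag{3}$$

The LCP is *monotone* if $\kappa=0$. The matrix is a *$P$-matrix* if $c$ has a positive component whenever $\xi\ne0$.

Let $\mathcal F=\{(x,s)\ge0: s=Mx+q\}$ and $\mathcal F(w)=\{z\in\mathcal F: xs=w\}$. The solution set is $\mathcal S=\mathcal F(0)$. For $w>0$ one obtains the weighted centers of [12].

**Lemma 2.1.** ([5], [10]) *For a strictly feasible $P_*(\kappa)$ LCP, the sets $\{z\in\mathcal F:x^Ts\le C\}$ are compact, $\mathcal F(w)$ is a single point for every $w>0$, and $\mathcal S$ is a nonempty polytope. Every $P$-matrix is a $P_*(\kappa)$ matrix for some $\kappa$, and its LCPs are strictly feasible.*

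The kernel (2) satisfies $\psi(1)=\psi'(1)=0$, $\psi''>0$, $\psi'''<0$ and $t\psi''+\psi'\ge0$ ([3, Section 3]). From $\psi'(t)=t^p-t^{-1/r-1}\exp(t^{-1/r}-1)$ we get

$$t^p-t^{-2}\le\psi'(t)\le t^p\quad(t\ge1),\qquad \psi'(t)\ge\tfrac12t^p\quad(t\ge2). \tag{4}$$

For a strictly feasible point and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad \delta=\tfrac12\|\nabla\Psi(v)\|.$$

The search direction is the unique solution of

$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad\text{where } d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s}. \tag{5}$$

```
Input: τ ≥ 1, 0 < θ < 1, ε > 0, and a strictly feasible (x, s) = (x⁰, s⁰)
       and μ = μ⁰ with Ψ(v) ≤ τ.
while nμ ≥ ε do
   μ := (1 − θ)μ;
   while Ψ(v) > τ do                          (inner iterations)
      solve (5) and choose α > 0 that keeps the iterate positive;
      (x, s) := (x, s) + α(Δx, Δs);
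```

We write $v^+$ for the scaled vector after a step. Define $\zeta\in(0,1]$ and $\bar\alpha$ by

$$-\psi'(\zeta)=2\Big(1+\frac1{\sqrt{1+2\kappa}}\Big)\delta,\qquad \bar\alpha=\frac1{(1+2\kappa)\psi''(\zeta)}.$$

A step is *damped* if $\alpha\le\bar\alpha$. The default step of [3] is damped. Finally, let

$$Q=\frac{\tau^{1/(1+p)}}{\sqrt{1-\theta}}.$$

**Lemma 2.2.** ([3, Lemmas 4.9 and 4.13]) *A damped step keeps the iterate positive and gives $\Psi(v^+)\le\Psi(v)-\alpha\delta^2$. If $\tau\ge n$, the default step needs $\mathcal O\big(\frac{1+2\kappa}{r}Q(1+\log Q)^{1+r}\big)$ inner iterations per update.*

Our estimates compare a step with the scalar map

$$H(t)=H_\alpha(t)=t-\frac\alpha2\psi'(t).$$

It is convex, and $H(1)=1$.

**Lemma 2.3.** *(i) The numbers $v_i+\alpha[d_x]_i$ and $v_i+\alpha[d_s]_i$ have mean $H(v_i)$ and product at least $H(v_i)^2-(1+4\kappa)\alpha^2\delta^2$. If the new iterate is positive, then $H(v_i)>0$ and*

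$$H(v_i)-\frac{(1+4\kappa)\alpha^2\delta^2}{H(v_i)}\le v_i^+\le H(v_i). \tag{6}$$

*(ii) A damped step satisfies $\alpha\le1$, $(1+2\kappa)\alpha\delta\le\frac12$ and $v_i^+\le\max\{v_i,1\}$.*

*Proof.* (i) The mean is given by (5), and the product equals $H(v_i)^2-\frac{\alpha^2}4[d_x-d_s]_i^2$. The positive components of $d_xd_s$ sum to at most $\frac14\|d_x+d_s\|^2=\delta^2$. So (3) gives $d_x^Td_s\ge-4\kappa\delta^2$, and hence $\|d_x-d_s\|^2\le4(1+4\kappa)\delta^2$. Since $v_i^+$ is the geometric mean of the two numbers, (6) follows.

(ii) We have $2\delta\le-\psi'(\zeta)\le\zeta\psi''(\zeta)\le\psi''(\zeta)$ and $\psi''(\zeta)\ge\psi''(1)\ge1$. This proves the first two claims. Also $\zeta\le v_{\min}$, because $-\psi'(v_{\min})\le2\delta$. Since $\alpha\psi''(\zeta)\le1$, the map $H$ increases on $[\zeta,\infty)$. Thus $H(v_i)\le1$ if $v_i\le1$, while $H(v_i)\le v_i$ if $v_i\ge1$. □

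## 3. The limit path

In this section $0\le p<1$. We fix the problem, the kernel, $\tau$, $z^0$ and $\mu^0$. We let $\theta\to1$, so that $\mu=(1-\theta)\mu^0\to0$. Let $z^0,\dots,z^K$ be the iterates of the first inner loop, with any damped steps $\alpha_k$ for which it terminates. Define

$$u_i=(x_i^0s_i^0)^{\frac{1-p}2},\qquad w_i(t)=[u_i-t]_+^{\frac2{1-p}},\qquad t_k=\frac{1-p}2\,\mu^{\frac{1-p}2}\sum_{j<k}\alpha_j .$$

**Theorem 3.1.** *Uniformly in $i$ and $k$,*

$$(x_i^ks_i^k)^{\frac{1-p}2}=[u_i-t_k]_++\mathcal O\big(\mu^{\frac{1-p}4}\big). \tag{7}$$

*Moreover, $\max_k(t_{k+1}-t_k)\to0$ and $t_K\ge\max_iu_i-o(1)$.*

*Proof.* Put $R=\mu^{-1/2}$ and fix $i$. For large $R$ we have $v_i\ge\sqrt R\ge2$ at the start. By Lemma 2.3(ii), the steps that begin with $v_i\ge\sqrt R$ form an initial segment of the loop. The following sums run over this segment.

By (4) and (6), $v_i^+\le v_i-\alpha v_i^p/4$. By concavity, $v_i^{1-p}$ therefore falls by at least $(1-p)\alpha/4$. Hence $\sum\alpha=\mathcal O(R^{1-p})$. The initial value of $\Psi$ is $\mathcal O(R^{1+p})$, so Lemma 2.2 gives $\sum\alpha\delta^2=\mathcal O(R^{1+p})$. By the Cauchy–Schwarz inequality,

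$$\sum\alpha\delta=\mathcal O(R). \tag{8}$$

In each of these steps $\frac14\le\frac12\psi'(v_i)\le\delta$ and $\alpha\delta\le\frac12$, so $H(v_i)\ge v_i/2$. Using (4), (6) and $(1+4\kappa)\alpha\delta\le1$, we obtain

$$v_i^+=v_i-\frac\alpha2v_i^p+\mathcal O\Big(\frac{\alpha\delta}{v_i}\Big),\qquad 0\le v_i-v_i^+\le2\alpha\delta\le1.$$

Taylor's formula now gives

$$(v_i^+)^{1-p}=v_i^{1-p}-\frac{1-p}2\,\alpha+\mathcal O\Big(\frac{\alpha\delta}{v_i^{1+p}}\Big).$$

By (8), the error terms sum to $\mathcal O(R^{(1-p)/2})$. Summing and multiplying by $R^{p-1}$, we get

$$(x_i^ks_i^k)^{\frac{1-p}2}=u_i-t_k+\mathcal O\big(\mu^{\frac{1-p}4}\big)$$

up to and including the first iterate with $v_i<\sqrt R$. The left side is nonnegative, so (7) holds for these iterates. From then on $v_i$ stays below $\sqrt R$ and $t_k$ increases. Hence both sides of (7) remain $\mathcal O(\mu^{(1-p)/4})$.

The increments of $t_k$ tend to zero because $\alpha_k\le1$. At termination $\Psi(v)\le\tau$, so $x_i^Ks_i^K=\mathcal O(\mu)$, and (7) gives the last claim. □

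Thus the $i$th pair becomes complementary at time $u_i$. Suppose now that the largest initial product is unique, say $u_1>u_2\ge\dots\ge u_n$. Put $b=(u_1-u_2)^{2/(1-p)}$ and

$$\mathcal A=\{z\in\mathcal F: x_is_i=0\text{ for }i\ge2\}.$$

This is the almost complementary set along which complementary pivoting moves ([4]). It is a union of faces of $\mathcal F$.

**Corollary 3.2.** *Let $u_1>u_2\ge\dots\ge u_n$. As $\theta\to1$, the iterates with $x^Ts\le b$ approach $\mathcal A$ uniformly.*

*If $M$ is a $P$-matrix, then $\mathcal F(w(t))$ is a single point $z(t)$, and $\max_k\|z^k-z(t_k)\|\to0$. In this case $\mathcal A$ is a path of edges of $\mathcal F$. For $u_2\le t\le u_1$, the point $z(t)$ runs along it from $x_1s_1=b$ to the solution.*

*Proof.* We have $e^Tw(t)\le b$ exactly when $t\ge u_2$, and then $w_i(t)=0$ for $i\ge2$. The first claim follows from (7) and compactness.

By Lemma 2.1 and a limit argument, $\mathcal F(w)\neq\emptyset$ for all $w\ge0$. Two points of $\mathcal F(w)$ satisfy $(x-x')(s-s')\le0$, so for a $P$-matrix they coincide. By compactness this point depends continuously on $w$, and (7) gives uniform convergence. Finally, $z\mapsto x_1s_1$ is a homeomorphism from $\mathcal A$ onto $[0,\infty)$. The faces that form $\mathcal A$ are therefore the edges and vertices of a single path. □

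*Remark 1.* Every path of Lemke's algorithm for a $P$-matrix arises in this way. Given a $P$-matrix $M'$, a vector $q'$ and a covering vector $d>0$, take

$$M=\begin{pmatrix}1&0\\ d&M'\end{pmatrix},\qquad q=\begin{pmatrix}0\\ q'\end{pmatrix}.$$

Then $M$ is a $P$-matrix, and $\mathcal A$ is Lemke's path with artificial variable $x_1$. Start from $x^0s^0=\mu^0(\lambda^2,1,\dots,1)$, with $\lambda>1$ as close to 1 as desired. Since $b$ is proportional to $\mu^0$, the limit path contains all of Lemke's pivots when $\mu^0$ is large.

Next we find where the path meets $\mathcal S$. For $0<\epsilon<(x^0)^Ts^0$, let $z_\epsilon$ be any cluster point, as $\theta\to1$, of the first iterate with $x^Ts\le\epsilon$. By Theorem 3.1, $z_\epsilon\in\mathcal F(w(t))$, where $t$ is determined by $e^Tw(t)=\epsilon$.

**Corollary 3.3.** *Consider any strictly feasible $P_*(\kappa)$ LCP.*

*(i) If $u_1>u_i$ for all $i\ge2$, then every cluster point of $z_\epsilon$ as $\epsilon\to0$ maximizes $x_1+s_1$ over $\mathcal S$.*

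*(ii) Take $\mu^0=1$, the starting point with $u_i=1+\eta^i$, and $\epsilon=e^Tw(1)$. As $\eta\downarrow0$, the starting point tends to the central path and every cluster point of $z_\epsilon$ is a vertex of $\mathcal S$.*

*Proof.* Write $z_\epsilon=(x,s)$. In both cases the cluster points lie in $\mathcal S$.

(i) Let $\epsilon\le b$ and $\hat z\in\mathcal S$. Then $(x_i-\hat x_i)(s_i-\hat s_i)\le0$ for $i\ge2$. By (3), the product for $i=1$ is nonnegative, which means $\hat x_1/x_1+\hat s_1/s_1\le1$. Hence $x_1\ge\hat x_1$ and $s_1\ge\hat s_1$.

(ii) The first claim follows from $x^0s^0\to e$. Suppose that a cluster point $\bar z$ is not a vertex. Then $\bar z\pm h\in\mathcal S$ for some $h=(h^x,h^s)\ne0$ with $h^s=Mh^x$. The support of $h$ lies in that of $\bar z$, so $h^xh^s=h^x\bar s=h^s\bar x=0$.

Apply (3) to $\xi=\pm h^x+\sigma(x-\bar x)$, divide by $\sigma$, and let $\sigma\downarrow0$. This shows that both vectors

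$$\pm(h^xs+h^sx)=\pm\, w(1)\Big(\frac{h^x}{x}+\frac{h^s}{s}\Big)$$

satisfy (3). Along a sequence tending to $\bar z$, each component of the bracket either is zero or has a finite nonzero limit, and the latter occurs at least once. Since $w_{i+1}(1)/w_i(1)\to0$, the first nonzero component dominates all the others. The sign that makes it negative violates (3). □

Unlike the vertex-finding method of [14], this involves no perturbation of the data. It is a statement about limits, and we make no claim of efficiency for it.

## 4. Complexity result

Damped steps are short, so a lower bound for them alone would say little about the search direction. We show that the pivots must also be paid for with long steps.

**Definition 2.** Let $\Gamma\ge1$. A step of size $\alpha$ is *$\Gamma$-guarded* if it keeps the iterate positive and every component of $v$ that starts below 1 stays at most $\Gamma(1+p\alpha)$ along the step.

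By Lemma 2.3 and the definition of $v$, the following steps are guarded whenever they keep the iterate positive:

* damped steps, with $\Gamma=1$;
* steps in which no variable grows by more than the factor $\Gamma$;
* for $p>0$ and $0<\gamma<1$, steps of any length from a point with $xs\ge\gamma^2\mu e$, with $\Gamma=1+|\psi'(\gamma)|/(2p)$.

For $6\le m\le n$, let $\mathrm{LCP}(m,n)$ be the problem

$$s_i=x_i+2\sum_{j<i}x_j-2^m+2^{m+1-i}\quad(i\le m),\qquad s_i=x_i\quad(i>m).$$

Its matrix is unit lower triangular, hence a $P$-matrix. The problem is monotone, because $\xi^TM\xi=(\sum_{i\le m}\xi_i)^2+\sum_{i>m}\xi_i^2$. Rows $2,\dots,m$ form Murty's example ([16]) with artificial variable $2x_1$.

For a feasible point put $y_i=(x_i+s_i)/2$. Then $(s_i-x_i)/2=y_{i-1}-2^{m-i}$ for $2\le i\le m$. Therefore

$$y_1=x_1=s_1,\qquad y_i=\sqrt{(y_{i-1}-2^{m-i})^2+x_is_i}\quad(2\le i\le m). \tag{9}$$

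Define the tube

$$\mathcal T(h)=\{z\in\mathcal F: x_1\le2^{m-1},\ x_is_i\le h^2\text{ for }2\le i\le m\}.$$

**Lemma 4.1.** *(i) On a line segment in $\mathcal T(h)$, the variable $x_1$ varies by at most $3+12mh$.*

*(ii) A polygonal path in $\mathcal T(1/3)$ from $x_1=2^{m-2}$ to $x_1=2^{m-3}$ has at least $2^{m-3}$ segments.*

*Proof.* (i) Let $T_1(t)=t$ and $T_i=|T_{i-1}-2^{m-i}|$. By induction, $T_i$ takes the values $0$ and $2^{m-i}$ alternately at the multiples of $2^{m-i}$ in $[0,2^{m-1}]$, and it is affine between them. By (9), $|y_i-T_i(x_1)|\le mh$ on $\mathcal T(h)$.

Let $d$ be the least of $1,2,4,\dots$ that exceeds $2mh$. Then $d\le1+4mh$. Suppose that $x_1$ varies by more than $3d$. Then $d=2^{m-i}$ for some $i$, and the range of $x_1$ contains three consecutive multiples of $d$. At these points $y_i$ is alternately below and above $d/2$. This is impossible, since $y_i$ is affine on the segment.

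(ii) Say that $y_i$ makes $N$ *sweeps* if there are $N+1$ successive points of the path at which it is alternately at most $1/3$ and at least $2^{m-i}-1/3$, beginning with either.

At the start $y_2\le1/3$, so $y_3\ge2^{m-3}-1/3$. At the end $y_2\ge2^{m-3}$. Hence there is a point with $y_2=2^{m-3}$, and there $y_3\le1/3$. So $y_3$ makes one sweep.

Suppose that $y_i$ makes $N$ sweeps, where $i<m$. At each of the $N+1$ points, (9) gives $y_{i+1}\ge2^{m-i-1}-1/3$. Between two consecutive points $y_i$ takes the value $2^{m-i-1}$, and there $y_{i+1}\le1/3$. So $y_{i+1}$ makes $2N$ sweeps.

It follows that $y_m$ makes $2^{m-3}$ sweeps between $1/3$ and $2/3$. Its slope therefore changes sign at least $2^{m-3}-1$ times. Since $y_m$ is affine on each segment, the claim follows. □

The next lemma shows that a long step cannot reduce the lead of one component over another, when the lead is measured suitably.

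**Lemma 4.2.** *If $1<a<a'$ and $H(a)>1$, then*

$$\int_{H(a)}^{H(a')}\frac{dt}{\psi'(t)}\ge\int_a^{a'}\frac{dt}{\psi'(t)}.$$

*Proof.* Since $H$ is convex and $H(a)>H(1)$, it increases on $[a,a']$. On this interval the concavity of $\psi'$ gives

$$0<\psi'(H(t))\le\psi'(t)+\psi''(t)\,(H(t)-t)=\psi'(t)H'(t).$$

Now substitute $H(t)$ for the variable in the left integral. □

**Lemma 4.3.** *Let $0\le p<1$, $\lambda_0>1$, $\Gamma\ge1$ and $\omega=(1-\lambda_0^{p-1})^{1/(1-p)}$. There is $V_0=V_0(p,\lambda_0,\Gamma)$ with the following property. Suppose that $\lambda\ge\lambda_0$ and that $V=\lambda/\sqrt{1-\theta}$ satisfies*

$$V\ge V_0,\qquad \omega V\ge12\,\Gamma\,2^m,\qquad \psi(\lambda)\le\tau<\psi(\omega V/8).$$

*Start the algorithm on $\mathrm{LCP}(m,n)$ from*

$$\mu^0=\Big(\frac{2^m}{\omega\lambda}\Big)^2,\qquad x^0s^0=\mu^0(\lambda^2,1,\dots,1).$$

*If all steps are $\Gamma$-guarded, then the first inner loop has at least $2^{m-3}$ iterations.*

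*Proof.* Put $R=\mu^{-1/2}=\omega V/2^m$ and $U=\omega V/2=2^{m-1}R$. Then $R\ge12\Gamma$. Since $x_1=s_1$, we have $v_1=Rx_1$ and $v_1^+=H(v_1)$. Let $W=\max_{2\le i\le m}v_i$. After the update, $v_1=V$ and $W=V/\lambda$.

We may assume that the loop terminates. It cannot do so while $v_1\ge U/4$. We consider only the steps up to the first iterate with $v_1<U/4$. In these steps $v_1$ decreases, and $H(v_1)>0$ gives $\alpha\le4V^{1-p}$ by (4).

By (6), a component that starts at or above 1 never exceeds its starting value along the step. Together with the guard, this gives

$$\max_{2\le i\le m}v_i\le\max\{W,\Gamma(1+p\alpha)\}\quad\text{along the step}, \tag{10}$$

where $W$ is the value at the start of the step. Since $H$ is convex and $H(1)=1$, we also have

$$W^+\le\max\{H(W),\Gamma(1+p\alpha)\}\quad\text{if }W\ge1. \tag{11}$$

Put $W_1=\Gamma(2+4pV^{1-p})$, so that $\Gamma(1+p\alpha)\le W_1$. Since $m\le\log_2V$, we have $mW_1=o(V)$. Here and below, $o(\cdot)$ refers to $V\to\infty$ and depends only on $p,\lambda_0,\Gamma$.

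*Step 1. Some iterate has $v_1>U$ and $W\le W_1$.* Assume that $W>W_1$ initially, since otherwise there is nothing to prove. By (4), the initial values satisfy

$$\int_W^{v_1}\frac{dt}{\psi'(t)}\ge\frac{(\omega V)^{1-p}}{1-p}. \tag{12}$$

Consider a step that begins with $W>W_1$ and (12). Let $\alpha'\le\alpha$ be the largest number with $H_{\alpha'}(W)\ge2$, and put $X=H_{\alpha'}(v_1)$. For $t\ge2$, (4) gives $1/\psi'(t)\le t^{-p}+2t^{-2}$. By Lemma 4.2,

$$\frac{(\omega V)^{1-p}}{1-p}\le\int_2^X\frac{dt}{\psi'(t)}\le\frac{X^{1-p}-2^{1-p}}{1-p}+1\le\frac{X^{1-p}}{1-p}.$$

Hence $X\ge\omega V$. Since $H_\alpha(W)>0$, we have $(\alpha-\alpha')/2\le2/\psi'(W)\le4$. Therefore $v_1^+\ge\omega V-4V^p>U$ for large $V$.

If $W^+>W_1$, then $W^+\le H(W)$ by (11), and Lemma 4.2 shows that (12) persists. So $v_1>U$ holds up to and including the first iterate with $W\le W_1$. That iterate exists because the loop terminates. By (10), $W\le W_1$ then holds along all later steps under consideration.

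*Step 2. We have $W\le R/3$ on the part of the path where $U/4\le v_1\le U/2$.* Apply Lemma 4.1(i) to the first piece of a segment on which $v_1\le U$. Since $R\le U/32$, the first iterate with $v_1\le U$ satisfies

$$v_1\ge U-3R-12mW_1\ge\tfrac78U$$

for large $V$.

Now consider a step that begins with $U/4\le v_1\le U$. Put $\overline W=\max\{W,R/3\}$, so that $\overline W\ge4\Gamma$. By Lemma 4.1(i) and (10),

$$\frac\alpha2\psi'(v_1)\le3R+12m(\overline W+\Gamma p\alpha)\le21m\overline W+12m\Gamma\alpha.$$

If $p>0$ and $V$ is large, then $\psi'(v_1)/2\ge(U/4)^p/4\ge96m\Gamma$, and so $\Gamma\alpha\le\overline W/4$. Consequently

$$\Gamma(1+p\alpha)\le\overline W/2. \tag{13}$$

For $p=0$, (13) is immediate. By (10) and (13), once $W\le R/3$, this inequality persists along all subsequent steps under consideration.

If instead $W>R/3\ge4$, then $0<H(W)\le W-\alpha W^p/4$. In particular $W/2\le W-\alpha W^p/8$. Thus (11) and (13) give $W^+\le W-\alpha W^p/8$, and $W^{1-p}$ falls by at least $(1-p)\alpha/8$. The sizes of all such steps therefore sum to at most $8W_1^{1-p}/(1-p)$. Together they reduce $v_1$ by at most

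$$\frac{4V^pW_1^{1-p}}{1-p}=o(V),$$

which is less than $3U/8$ for large $V$. Hence $W\le R/3$ is reached while $v_1>U/2$.

*Step 3.* By Step 2, the iterates and the segments joining them contain a polygonal path in $\mathcal T(1/3)$ from $x_1=2^{m-2}$ to $x_1=2^{m-3}$. Lemma 4.1(ii) gives the result. □

**Theorem 4.4.** *Let $0\le p<1$, $0<r\le1$ and $\Gamma\ge1$, and let all steps be $\Gamma$-guarded.*

*(i) For every $\lambda>1$ there is $c=c(p,\lambda,\Gamma)>0$ with the following property. Let $n\ge6$, $\psi(\lambda)\le\tau\le2^n$ and $1-\theta\le c\,4^{-n}$. Then, for a suitable $\mu^0$, the first update on $\mathrm{LCP}(n,n)$ from $x^0s^0=\mu^0(\lambda^2,1,\dots,1)$ needs at least $2^{n-3}$ inner iterations.*

*(ii) There are $c>0$ and $\theta_0<1$, depending only on $p$ and $\Gamma$, with the following property. For all $\tau\ge1$, $\theta\ge\theta_0$ and $n\ge\log_2Q$, there are a monotone LCP of dimension $n$ and a start with $\Psi\le\tau$ for which the first update needs at least*

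$$cQ=c\,\frac{\tau^{1/(1+p)}}{\sqrt{1-\theta}}$$

*inner iterations.*

*Proof.* (i) Use Lemma 4.3 with $m=n$ and $\lambda_0=\lambda$. Since $V\ge2^n/\sqrt c$, its first two conditions hold for small $c$. The inequality $\psi(t)\ge t-2$ for $t\ge1$ then gives $\psi(\omega V/8)\ge\frac32\cdot2^n-2>\tau$.

(ii) Choose $\lambda>1$ with $\psi(\lambda)=\tau$. By (2), $1+\tau\le\lambda^{1+p}\le5\tau$. Hence $\lambda\ge\lambda_0:=\sqrt2$ and $Q\le V\le5Q$. Let

$$m=\Big\lfloor\log_2\frac{\omega V}{12\Gamma}\Big\rfloor\le\log_2Q\le n.$$

If $\theta_0$ is close enough to 1, then $V\ge V_0$, $m\ge6$ and $\omega V/8>\lambda$. Lemma 4.3 gives at least $2^{m-3}\ge\omega Q/(192\Gamma)$ iterations. □

With quadratic growth, guarded steps can avoid this cost.

**Theorem 4.5.** *Consider any strictly feasible $P_*(\kappa)$ LCP. Let $p=1$, $\tau\ge n$, $\theta\ge3/4$ and $x^0s^0\ge\mu^0e/4$. Put*

$$L=\log\frac1{1-\theta},\qquad \alpha=\frac{r}{512(1+4\kappa)\tau L}.$$

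*With this constant step size all steps are 1-guarded, and every update needs $\mathcal O\big(\frac{1+2\kappa}{r}\,\tau L^2\big)$ inner iterations.*

*Proof.* Define $\gamma<1$ by $\psi'(\gamma)=-1$. Since $\psi''\ge4$ on $(0,1]$, we have $\gamma\ge3/4$ and $\psi\le1/4$ on $[\gamma,1]$. Moreover

$$\gamma^{-1/r-1}\le\gamma^{-1/r-1}\exp(\gamma^{-1/r}-1)=1+\gamma\le2,$$

so that

$$\psi''(\gamma)=1+(1+\gamma)\Big(\frac{\gamma^{-1/r-1}}r+\frac{1+r}{r\gamma}\Big)\le\frac{11}r.$$

Thus $H'\ge1/2$ on $[\gamma,\infty)$.

Suppose that $v\ge e/2$ and $\Psi(v)\le\tau$ before an update. Since $\psi(t)\ge(t-1)^2/2$, we have $\|v\|\le3\sqrt\tau$. Put $\beta=(1-\theta)^{-1/2}\ge2$ and

$$b_k=\beta\Big(1-\frac\alpha2\Big)^k,\qquad g_k=\max\Big\{\gamma,\ \frac\beta2\Big(1-\frac\alpha2\Big)^{(1+1/L)k}\Big\}.$$

If $b_k\ge1$, then $(1-\alpha/2)^{k/L}\ge\beta^{-1/L}>1/2$. Hence $\max\{1,b_k\}\le4g_k$ for all $k$. We claim that after $k$ inner iterations

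$$\|[v-e]_+\|\le3\sqrt\tau\,b_k,\qquad v_{\min}\ge g_k. \tag{14}$$

This holds for $k=0$. Assume it for $k$. On $[\gamma,\infty)$ we have $|\psi'(t)|\le1+[t-1]_+$, so $2\delta\le\sqrt n+3\sqrt\tau\,b_k\le16\sqrt\tau\,g_k$. Using also $\psi'(t)\le t$, we get

$$(1+4\kappa)\alpha^2\delta^2\le\frac{\alpha g_k^2}{8L},\qquad H(v_i)\ge H(g_k)\ge\Big(1-\frac\alpha2\Big)g_k\ge\frac{g_k}2.$$

The two numbers in Lemma 2.3(i) therefore have positive sum and product. So the new iterate is positive, and (6) gives

$$v_i^+\ge G(g_k),\qquad\text{where } G(t)=H(t)-\frac{\alpha t}{4L}.$$

Since $L>1$, the function $G$ increases on $[\gamma,\infty)$ and $G(\gamma)\ge\gamma$. Also

$$G(g_k)\ge\Big(1-\frac\alpha2-\frac\alpha{4L}\Big)g_k\ge\Big(1-\frac\alpha2\Big)^{1+1/L}g_k.$$

Hence $v_{\min}^+\ge g_{k+1}$.

Next, $H\le1$ on $[\gamma,1]$, and the same holds for every shorter step. So the step is 1-guarded. For $t\ge1$, the inequality $\psi'(t)\ge t-1$ gives $H(t)-1\le(1-\alpha/2)(t-1)$. Together with (6), this proves (14) for $k+1$.

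For $t\ge1$ we have $\psi(t)\le(t-1)+(t-1)^2/2$. So (14) yields

$$\Psi(v)\le\frac n4+3\tau b_k+\frac92\tau b_k^2,$$

which is at most $\tau$ once $b_k\le1/6$. The loop therefore stops within $\lceil\frac2\alpha\log(6\beta)\rceil$ iterations. It ends with $v\ge\gamma e\ge e/2$, so the argument applies to the next update. □

*Remark 2.* Fix $r$, $\lambda>1$ and $\Gamma$. Take $\tau=n$ and $1-\theta=c\,4^{-n}$, with $n$ large, and use the problem and start of Theorem 4.4(i). For the given $p<1$, every $\Gamma$-guarded rule needs at least $2^{n-3}$ inner iterations. Replacing $p$ by 1 makes $\mathcal O(n^3)$ iterations sufficient. This is consistent with the polynomial bound of [3], in which $\theta$ is constant.

For $p<1$, monotone problems, $\theta\ge\theta_0$ and $\log_2Q\le n\le\tau$, Theorem 4.4(ii) matches Lemma 2.2 up to the factor $r^{-1}(1+\log Q)^{1+r}$. In this range no guarded rule improves the worst-case cost of an update by more than that factor. The lower bounds do not cover unguarded rules, such as exact line search without a safeguard, and we do not know whether the guard can be removed.
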